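\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\v}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf One adaptive threshold gives a Braitenberg vehicle
global source seeking in single-peaked stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braitenberg vehicles seek the source of a stimulus by wiring two sensors to two wheels. This paper asks what temporal information lets them achieve globally. We first prove that, with the sensors on the wheel axis, no locally Lipschitz memoryless wiring settles near the source from almost every pose in all concave, circularly symmetric stimuli. The existing derivative controller can also be trapped, in a limit cycle. We then study a crossed vehicle whose sensors are compared with one adaptive threshold, started between the background and the stronger signal. In the small-body limit it moves like a particle with friction. For smooth stimuli with one critical point, and regular response functions, almost every trajectory converges to the source if and only if this friction vanishes at rest. At finite size, a suitable such vehicle solves the task that defeats every memoryless wiring. Our main result concerns a sampled version, updated in random order, with independent additive sensor noise that has a density and is bounded above. One fixed vehicle settles almost surely within two and a half body widths of the source of every continuous single-peaked stimulus with compact upper level sets, from every admissible initial state. This radius does not depend on the stimulus or on the noise amplitude.
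\end{abstract}

\section{Introduction}

The vehicles of Braitenberg \cite{braitenberg} explain animal taxes with two sensors, two wheels and almost no computation. Animals also respond to how a stimulus changes in time. Peque\~no-Zurro, Shaikh and Ra\~n\'o \cite{pequeno} therefore added the time derivative of the stimulus to vehicle 3a, and found a faster and better damped approach to the source. Their analysis treats the body as small and linearises around a straight trajectory in a parabolic stimulus of known peak value. They leave filtering and additive sensor noise as future work. Behind their study lies a broader question. Can temporal information make such a simple vehicle find sources that no instantaneous wiring finds, in stimuli of unknown shape and strength? In this paper we show that it can.

Existing analyses of two-sensor vehicles mostly concern special stimuli. The work in \cite{rano14} gives convergence results for vehicle 3a under symmetry assumptions, and \cite{rano21} studies the mean and covariance of the noisy vehicle close to a source. A constant speed bilateral model is analysed in \cite{riman} on trails and circularly symmetric landscapes. That work observes that the model is reversible when the sensors lie abeam, a symmetry we also use. The work in \cite{reinhardt} identifies the paths of small memoryless vehicles with light rays, and uses this to design fields that guide them. In source seeking, however, the field is given and unknown.

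Other approaches use more elaborate controllers. Extremum seeking injects a periodic probing signal \cite{cochran}, and stochastic approximation generates waypoints from randomised measurements \cite{azuma}. The recent scan-and-move method of \cite{wang} tolerates sub-Gaussian noise and bounds the number of moves, for $C^3$ fields with known derivative bounds and a known noise level. Two ingredients of our vehicle have precedents in optimisation. A rising acceptance level is the idea of the great deluge heuristic \cite{dueck}, and a filter state kept on one side of the graph of the cost is used in \cite{abdelgalil} to make probing oscillations vanish without knowing the optimal value.

The main contribution of this paper is a global theory for a Braitenberg vehicle with one adaptation variable. It differs from the vehicle of \cite{pequeno}: we keep the crossed temporal connections, drop the static ones, and let both sensors share one high-pass filter. To our knowledge, Theorem~\ref{th:noise} is the first convergence guarantee for a Braitenberg vehicle that covers all continuous single-peaked stimuli with compact upper level sets. It holds for the exact geometry, with sampled readings and noise bounded above. Section~\ref{sec:model} defines the model, proves the limits of the existing vehicles, and treats in turn the small vehicle, the finite one and the noisy one. Section~\ref{sec:examples} gives examples, and section~\ref{sec:conclusions} states what remains open.

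\section{Adaptive model of Braitenberg vehicle 2b}
\label{sec:model}

The pose of the vehicle is $\v{X}=(\v{x},\theta)$, with $\hat e=[\cos\theta,\sin\theta]$ and $\hat e_p=[-\sin\theta,\cos\theta]$. The sensors are at $\v{x}_l=\v{x}+\frac{\delta}{2}\hat e_p$ and $\v{x}_r=\v{x}-\frac{\delta}{2}\hat e_p$. We place them over the wheels, so that
\begin{equation}
\dot{\v{x}}_l=v_l\hat e,\qquad \dot{\v{x}}_r=v_r\hat e,\qquad
\dot\theta=(v_r-v_l)/\delta .
\label{eq:kin}
\end{equation}
Any other wheelbase $d$ gives the same motions after a fixed linear mixing of the wheel commands. Volume on poses is $d\v{X}=d\v{x}\,d\theta=d\v{x}_l\,d\theta=d\v{x}_r\,d\theta$.

A \emph{stimulus} is a continuous non-constant function $S:\mathbb{R}^2\to\mathbb{R}$ such that $\{S\ge c\}$ is compact for every $c>\inf S$. The background $\inf S$ may be finite or $-\infty$. We put a global maximum, the source, at the origin. The stimulus is \emph{single-peaked} if it has no other local maximum, strict or not. Its ridges may wind and may be much thinner than the vehicle. We write $S_i=S(\v{x}_i)$ for $i=l,r$. The vehicle \emph{settles within} $\rho$ if its motion exists for all future time and $\limsup_{t\to\infty}|\v{x}|\le\rho$.

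The adaptive vehicle carries one number $m$, its threshold. With $z_i=S_i-m$, the controller is
\begin{equation}
v_r=G(z_l),\quad v_l=G(z_r),\quad \dot m=A(\min(z_l,z_r)).
\label{eq:law}
\end{equation}
Throughout, $G$ and $A$ are continuous, vanish for $z\le0$, and are $C^2$ with positive derivative for $z>0$. The signals $z_i$ are thus high-pass filtered readings. A state $(\v{X},m)$ is \emph{admissible} if
\[
\inf S<m<\max(S_l,S_r).
\]

The crossed wiring has a property that we will use repeatedly. The right wheel turns the vehicle about the left sensor, so it does not change the signal that drives it. The same holds for the left wheel.

To describe where the search ends, let
\[
R(\v{p})=\max_{|\v{y}-\v{p}|=\delta}S(\v{y}).
\]
A state is \emph{terminal} if $R(\v{p})\le m\le S(\v{p})$, where $\v{p}$ is the position of one of the sensors. A full turn about that sensor then finds nothing above the threshold.

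\begin{lemma}\label{lem:terminal}
Suppose that a trajectory of admissible states, with non-decreasing threshold, has a terminal limit point. Then $S$ has a local maximum at distance less than $\delta$ from the corresponding point $\v{p}$. If $S$ is single-peaked, the vehicle settles within $5\delta/2$.
\end{lemma}

\begin{proof}
Let $m_\infty=\lim m$. Since $S(\v{p})\ge R(\v{p})$, the maximum of $S$ on the closed disc $D$ of radius $\delta$ about $\v{p}$ is attained in its interior. This is the local maximum. If a point outside $D$ had $S\ge m_\infty\ge R(\v{p})$, the maximum of $S$ on $\{|\v{y}-\v{p}|\ge\delta\}$ would be attained outside $D$, giving a second local maximum. For single-peaked $S$ we therefore have $\v{0}\in D$ and $\{S\ge m_\infty\}\subset D$. Every limit point of the position of the higher sensor lies in this set, hence within $2\delta$ of the origin.
\end{proof}

\subsection{Limits of the existing vehicles}

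A \emph{memoryless wiring} is a law $(v_l,v_r)=K(S_l,S_r)$ with $K$ locally Lipschitz. It may be non-linear or asymmetric, and it may drive the wheels backwards. Every such wiring fails on a very simple stimulus, even if the peak value is known to any positive tolerance.

\begin{theorem}\label{th:nogo}
Let $K$ be a memoryless wiring, $S^*\in\mathbb{R}$ and $\varepsilon,\rho>0$. There is a smooth, strictly concave, circularly symmetric stimulus with peak value in $[S^*,S^*+\varepsilon)$ in which a set of initial poses of positive measure does not settle within $\rho$.
\end{theorem}

\begin{proof}
Consider the stimuli $S^H=S^*+H-|\v{x}|^2$ for $H\ge0$. We may assume that almost every pose settles within $\rho$ in $S^0$. Put $\xi=\v{x}^T\hat e$, $\eta=\v{x}^T\hat e_p$ and $y=(S_l,S_r)$. The two readings are $S^*+H-\xi^2-(\eta\pm\delta/2)^2$. Hence $y$ is a smooth coordinate on each of the half-planes $\xi>0$ and $\xi<0$, and
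\begin{equation}
\dot y=-2\xi K(y),\qquad \xi^2=H+Q(y),
\label{eq:sensorplane}
\end{equation}
where
\[
Q(y)=S^*-\frac{\delta^2}{4}-\frac{S_l+S_r}{2}-\frac{(S_l-S_r)^2}{4\delta^2}.
\]
Thus $y(t)=\Phi_{\tau(t)}(y(0))$, where $\Phi$ is the flow of the planar field $K$ and $\tau(t)=-2\int_0^t\xi$. The flow $\Phi$ does not depend on $H$.

Take $H=0$. We have $\dot\xi=v+\omega\eta$ and $\dot\eta=-\omega\xi$, where the forward speed $v$ and turning rate $\omega$ depend only on $(\xi^2,\eta)$. This system is invariant under $(\xi,t)\mapsto(-\xi,-t)$, so a solution on which $\xi$ vanishes twice is periodic. Such a solution cannot settle within $\rho$ if $|\v{x}(0)|>\rho$. The flow maps are locally bi-Lipschitz. After waiting a suitable integer time we therefore obtain a set of poses of positive measure whose trajectories are bounded and keep one common strict sign of $\xi$ for ever.

We claim that $|\tau(t)|\to\infty$ for almost all of them. If $\tau$ has a finite limit, then $y$ tends to a point $y_\infty$ on the same orbit of $\Phi$. Since $\int|\xi|<\infty$, we get $Q(y_\infty)=0$ and $\xi\to0$. Also $\dot\xi=-\nabla Q^TK$ converges, and its limit must be zero. So $K$ is tangent at $y_\infty$ to the parabola $Q=0$. Parametrise this parabola by $c(\sigma)$, and consider the locally Lipschitz map $\Psi(\sigma,\tau)=\Phi_\tau(c(\sigma))$. At a tangency, either $K=0$ and $\partial_\tau\Psi=0$, or $c(\sigma+t)=\Phi_{\lambda t}(c(\sigma))+o(t)$ for some $\lambda$ and $\partial_\sigma\Psi=\lambda\partial_\tau\Psi$. By the area formula, the orbits through tangencies form a null set. This proves the claim.

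We now have a set of readings of positive measure whose complete half-orbits, in one fixed direction, are bounded and lie in $\{Q>0\}$. Take $H>\rho^2$, and start in $S^H$ with these readings and the same sign of $\xi$. By (\ref{eq:sensorplane}) the readings follow the same half-orbits, so $|\v{x}|^2\ge\xi^2>H$ for ever. Both readings stay below $S^*$, because $Q>0$. The trajectories are therefore unchanged in the stimulus $\chi(S^H)$, where $\chi$ is smooth and concave, $\chi'>0$, $\chi<S^*+\varepsilon$, and $\chi(s)=s$ for $s\le S^*$.
\end{proof}

The derivative term of \cite{pequeno} does not give a global guarantee either. With $k=\delta/d$, their small-body model is
\begin{equation}
\begin{split}
v&=F(S)+\alpha\dot S,\\
\dot\theta&=-kF'(S)\nabla S^T\hat e_p+\alpha k\frac{d}{dt}\big(\nabla S^T\hat e_p\big).
\end{split}
\label{eq:old}
\end{equation}
Here $F$ is smooth, $F'<0$, and $F$ vanishes at the peak value $S^*>0$. These equations determine the velocities if $\alpha\max(1,k)|\nabla S|<1$.

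\begin{proposition}\label{pr:cycle}
For every such $F$ and all $\alpha,k,\rho>0$, there is a smooth, positive, circularly symmetric, single-peaked stimulus with peak $S^*$ that satisfies this gradient bound and in which (\ref{eq:old}) has an attracting circular orbit of radius greater than $\rho$.
\end{proposition}

\begin{proof}
Let $r=|\v{x}|$, $g=-dS/dr$ and $f=-F'/F$, and let $\psi$ be the heading relative to the direction of the source. With primes for derivatives in arc length, $r'=-\cos\psi$ and
\[
\psi'+\alpha k(g\sin\psi)'=\Big[\frac1r-kfg(1-\alpha g\cos\psi)\Big]\sin\psi .
\]
There is a circular orbit with $\psi=\pi/2$ at any radius $r_0$ where $kfgr_0=1$. The linearised equation for $\varrho=r-r_0$ is
\[
\varrho''+\alpha k(g_r+fg^2)\varrho'+\big(r_0^{-2}+kfg_r-kf_Sg^2\big)\varrho=0,
\]
where $g_r=dg/dr$ and $f_S=df/dS$. Prescribe $S(r_0)=S^*/2$ and $g(r_0)=1/(kf(S^*/2)r_0)$. For large $r_0$ there are decreasing profiles from $S^*$ to $0$ that have these values and satisfy the gradient bound, and $g_r(r_0)$ can be chosen freely. Both coefficients are positive when it is large.
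\end{proof}

\subsection{From temporal changes to friction}

We first analyse (\ref{eq:law}) in the small-body approximation used in \cite{pequeno}. Letting $\delta\to0$, with $z=S(\v{x})-m>0$, gives
\begin{equation}
\dot{\v{x}}=G(z)\hat e,\quad \dot\theta=G'(z)\nabla S^T\hat e_p,\quad \dot m=A(z).
\label{eq:point}
\end{equation}
Admissibility now means $\inf S<m<S(\v{x})$, and the motion ends if $z$ reaches zero. Differentiating the first equation yields
\begin{equation}
\ddot{\v{x}}=G(z)G'(z)\big[\nabla S-\mu(z)\hat e\big],\qquad \mu=A/G .
\label{eq:newton}
\end{equation}
The vehicle therefore feels the whole gradient as a force, although its sensors span only the lateral direction. Adaptation acts as a friction of size $\mu$.

\begin{theorem}\label{th:point}
Let $S$ be a $C^2$ stimulus. Assume that $G'/G\to\infty$ and $\mu\to\mu_0<\infty$ as $z\downarrow0$. For almost every admissible initial state of (\ref{eq:point}),
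\[
\limsup|\nabla S(\v{x})|\le\mu_0
\]
at the end of the motion. If the source is the only critical point, then almost every admissible trajectory converges to it if and only if $\mu_0=0$.
\end{theorem}

\begin{proof}
Put $\beta=G'/G$, $a=\nabla S^T\hat e$, $b=\nabla S^T\hat e_p$ and $g=|\nabla S|$, and let $HS$ be the Hessian. In arc length $s$,
\begin{equation}
\begin{gathered}
\theta'=\beta b,\qquad m'=\mu,\qquad z'=a-\mu,\\
a'=\hat e^THS\hat e+\beta(g^2-a^2).
\end{gathered}
\label{eq:arc}
\end{equation}
The path stays in the compact set $\{S\ge m(0)\}$, where $\|HS\|\le L$ for some $L$. Hence $z$ and $g$ are Lipschitz in $s$.

\emph{Infinite length.} Since $\int\mu\,ds<\infty$, we have $z\to0$. So $S(\v{x})$ converges and $\beta\to\infty$. If $g\not\to0$, there are $\varepsilon,\ell>0$ and arbitrarily late intervals of length $\ell$ on which $g\ge\varepsilon$. On a late enough interval, $a'\ge3\varepsilon/\ell$ whenever $|a|\le\varepsilon/2$. Thus $a$ crosses this band at most once, within a length $\ell/3$. On another subinterval of length $\ell/3$ we have $|a|\ge\varepsilon/2$, and $S$ changes there by at least $\varepsilon\ell/6$. This contradicts its convergence, so $g\to0$.

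\emph{Finite length.} Now $\v{x}\to\v{x}_*$, and $z\to0$ because the solution is maximal. Suppose $g_*=|\nabla S(\v{x}_*)|>\mu_0$. By (\ref{eq:arc}), $a+Ls$ is non-decreasing, so $a$ converges and $\int\beta(g^2-a^2)ds<\infty$. On the other hand $\int\beta\,ds=\infty$, because $z'$ is bounded and $\log G(z)\to-\infty$. Hence $a\to\pm g_*$. The plus sign would give $z'\to g_*-\mu_0>0$, which is impossible as $z\downarrow0$.

It remains to show that the trajectories ending with $a\to-g_*<0$ form a null set. Fix $\varepsilon,z_1>0$ and $m_1>\inf S$. Let $B$ be the set of poses with $S(\v{x})-z_1\ge m_1$ whose solution, started at $z=z_1$, has $a<-\varepsilon$ until it ends. With $z_1-z$ as the clock, the pose follows the field $(\hat e,\beta b)/(\mu-a)$. Its divergence in $(\v{x},\theta)$ is
\[
\frac{\hat e^THS\hat e+\beta\,[\,b^2-a(\mu-a)\,]}{(\mu-a)^2}\ge c\beta(z)-C,
\]
with constants $c,C>0$ that are uniform on $B$. As $\int_0^{z_1}\beta\,dz=\infty$, the volume of $B$ is multiplied by an arbitrarily large factor, while its image stays in a fixed bounded set. So $B$ is null, and so is the union of the trajectories through $B\times\{z_1\}$. Countably many choices of $(\varepsilon,z_1,m_1)$ cover all cases. This proves the first assertion, and with it convergence when $\mu_0=0$.

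Finally let $\mu_0>0$. Near the source choose a closed disc that excludes it and on which $g\le\mu_0/3$. For small $z$ we have $z'\le-\mu_0/3$ in this disc, so the remaining path has length at most $3z/\mu_0$. All states near its centre with small $z$ therefore end inside it.
\end{proof}

\subsection{Motion of a vehicle of finite size}

We return to the exact equations (\ref{eq:kin}) and (\ref{eq:law}). Write $a_i=\nabla S(\v{x}_i)^T\hat e$. A state is \emph{straddling} if $S_l=S_r=m$ and $a_la_r\le0$. The sensors then lie on one level curve but do not agree on whether the vehicle is heading up or down.

\begin{theorem}\label{th:finite}
Let $S$ be a $C^1$ stimulus, let $G$ be locally Lipschitz, and let $A'=O(G)$ as $z\downarrow0$. For almost every admissible initial state, the trajectory has a terminal or a straddling limit point. If the source is the only critical point, the following hold for these trajectories.

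(i) If $S$ is circularly symmetric, the vehicle settles within $5\delta/2$.

(ii) If $\nabla S$ is $L$-Lipschitz, either it settles within $5\delta/2$ or the level $\{S=\lim m\}$ contains a point with $|\nabla S|\le L\delta$.
\end{theorem}

\begin{proof}
The vector field is locally Lipschitz and vanishes where $\max(z_l,z_r)\le0$. Trajectories therefore stay admissible and bounded. Let $s=\int(v_l+v_r)dt$ be the total wheel travel.

\emph{Finite travel is exceptional.} In the coordinates $(\v{x}_l,\theta)$, the right wheel contributes the field $\delta^{-1}G(z_l)\partial_\theta$. It has zero divergence, since $z_l$ does not depend on $\theta$. The same holds for the left wheel. Hence, on $m\ge m_0>\inf S$, the divergence of the closed loop is
\[
-A'(\min(z_l,z_r))\ge-C(v_l+v_r).
\]
Consider the initial states with $m\ge m_0$ and total travel at most $N$. By Liouville's formula, the flow reduces the volume of any subset of them by a factor of at most $e^{CN}$. Each of their trajectories converges, and $\max(z_l,z_r)\to0$ along it. If they had positive measure, Egorov's theorem would make the latter convergence uniform on a subset of positive measure. This is impossible, because $\{m\ge m_0,\ 0<\max(z_l,z_r)\le\varepsilon\}$ has volume $O(\varepsilon)$.

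\emph{Infinite travel.} Let $\Omega$ be the limit set, and suppose it contains no terminal state. It is invariant and $m$ is constant on it, so $\min(z_l,z_r)\le0$ on $\Omega$. If $z_l>0$ at a point of $\Omega$, the left wheel stays at rest from then on. The right sensor sweeps a full circle with $z_r\le0$, and the point is terminal. By symmetry, $\max(z_l,z_r)=0$ on $\Omega$.

Parametrise the trajectory by $s$ and take a locally uniform limit of its translates. This gives a Lipschitz curve in $\Omega$, defined for all $s\in\mathbb{R}$. It satisfies (\ref{eq:kin}) with speeds $u_l,u_r\ge0$, the weak limits of $v_i/(v_l+v_r)$, and $u_l+u_r=1$. Moreover $u_l=0$ where $z_r<0$, and $u_r=0$ where $z_l<0$. While $z_r<0$, the curve thus turns at a constant rate about its left sensor, at which $z_l=0$. It cannot complete the turn, since the state would then be terminal. The same applies while $z_l<0$. So the curve passes through a state with $z_l=z_r=0$, where $z_l+z_r$ attains its maximum. The derivative of this sum is $a_lu_l+a_ru_r$. If $a_la_r>0$ at that state, the derivative has one strict sign on both sides of the maximum, which is impossible. The state is therefore straddling.

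\emph{Consequences.} A terminal limit point is covered by Lemma~\ref{lem:terminal}, so consider a straddling one. In case (i), $|\v{x}_l|=|\v{x}_r|$ gives $a_l=a_r$. Both are then zero, and $\v{x}=\v{0}$. The set $\{S\ge\lim m\}$ is thus the disc of radius $\delta/2$, and the higher sensor approaches it. In case (ii), $\nabla S^T\hat e_p$ vanishes somewhere between the sensors by Rolle's theorem, and $\nabla S^T\hat e$ does so by continuity. Hence $|\nabla S(\v{x}_l)|^2+|\nabla S(\v{x}_r)|^2\le2L^2\delta^2$.
\end{proof}

Part (i) covers every stimulus of Theorem~\ref{th:nogo}. For that task, and for locally Lipschitz controllers, one internal variable is therefore necessary and sufficient.

\subsection{Motion under sensor noise}

We now sample the sensors and add noise to every reading. In this model the straddling alternative, the exceptional initial states and the smoothness assumption all disappear.

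Fix a step gain $h>0$. At each tick, one of the following operations is chosen with probability $1/3$, independently of the past:
\begin{itemize}
\item the right wheel alone rolls a distance $hG(S_l+n-m)$;
\item the left wheel alone rolls a distance $hG(S_r+n-m)$;
\item $m$ increases by $hA(\min(S_l+n,S_r+n')-m)$.
\end{itemize}
The errors $n,n'$ are drawn afresh and independently from one distribution. We assume that it has a density and a finite essential supremum $\nu$. It need not be small, centred or known to the vehicle.

\begin{theorem}\label{th:noise}
Assume that $hA'\le1/2$ and that $A'=o(G^2)$ as $z\downarrow0$. Let $S$ be any stimulus. From every initial state with
\begin{equation}
\inf S<m-\nu<\max(S_l,S_r),
\label{eq:init}
\end{equation}
the sequence $(\v{X},m-\nu)$ almost surely has a terminal limit point. If $S$ is single-peaked, the vehicle almost surely settles within $5\delta/2$.
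\end{theorem}

The left inequality in (\ref{eq:init}) says that the background alone cannot excite the vehicle. If $\inf S=-\infty$, as for a logarithmic sensor in a positive field that decays to zero, (\ref{eq:init}) holds almost surely when $m$ is set to a first reading.

The difficulty is that the threshold may catch up with the higher sensor far from the source, while the steps shrink to zero. We will show that the spreading caused by the wheels outweighs the contraction of volume caused by adaptation.

Subtracting $\nu$ from $m$ and from the errors, we assume $\nu=0$. Let $m_0$ be the initial threshold, and put
\[
\mathcal{Z}=\{(\v{X},m):m_0\le m<\max(S_l,S_r)\}.
\]
This set is bounded. It is also invariant: a wheel moves only if the opposite sensor is above the threshold, that sensor stays in place, and $hA(z)\le z/2$ for $z>0$. The functions
\[
V(z)=\E\,G(z+n)^2,\qquad \pi(z)=\mathbb{P}(z+n>0)
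\]
are non-decreasing, and positive exactly for $z>0$. Fix $\varepsilon>0$, and let $\mathcal{N}$ be the set of states in $\mathcal{Z}$ such that
\[
R(\v{x}_i)-\varepsilon<m<S_i\quad\text{for $i=l$ or $i=r$}.
\]

Let $P_r,P_l,P_a$ be the transition operators of the three operations, and let $\mathcal{Z}_m$ be the slice of $\mathcal{Z}$ at threshold $m$. For a fixed error, the move $T_r$ of the right wheel rotates each circle of poses with given $\v{x}_l$ and $z_l>0$, and fixes all other poses. It therefore preserves volume on $\mathcal{Z}_m$, and so does $T_l$. For bounded measurable $u$ it follows that
\begin{equation}
\begin{split}
\mathcal{E}_m(u)&:=\sum_{i=l,r}\int_{\mathcal{Z}_m}\E\,|u\circ T_i-u|^2\,d\v{X}\\
&=2\int_{\mathcal{Z}_m}u\,(2u-P_ru-P_lu)\,d\v{X}.
\end{split}
\label{eq:energy}
\end{equation}

\begin{lemma}\label{lem:hardy}
There are $\ell,C_0>0$ such that, for every $m\ge m_0$ and every bounded measurable $u$ on $\mathcal{Z}_m$ that vanishes on $\mathcal{N}$,
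\[
\int\big(V(z_l)+V(z_r)\big)u^2\le C_0\Big[\mathcal{E}_m(u)+\int_{z_l,z_r\ge\ell}u^2\Big].
\]
\end{lemma}

\begin{proof}
Choose $\ell<\min(\delta,\varepsilon/2)$ so that $S$ varies by at most $\varepsilon/2$ over distances up to $\ell$, on the $\delta$-neighbourhood of $\{S\ge m_0\}$. Constants below do not depend on $m$ or $u$.

Let $\Gamma$ be a circle of poses with given $\v{x}_l$ and $z_l>0$, parametrised by the travel of the right wheel. Either $u=0$ on $\Gamma$, or $R(\v{x}_l)\ge m+\varepsilon$. In the second case $\Gamma$ contains an arc $I$ of length $\ell$ on which $z_r\ge\ell$. Write $\tau_t$ for translation by $t$ and $\|\cdot\|$ for the norm of $L^2(\Gamma)$. For $0<|t|<\ell$ we have
\begin{equation}
t^2\|u\|^2\le C\Big[\|\tau_tu-u\|^2+t^2\int_Iu^2\Big].
\label{eq:circle}
\end{equation}
Indeed, $t'=\lfloor\ell/|t|\rfloor t$ satisfies $\ell/2\le|t'|\le\ell$ and $\|\tau_{t'}u-u\|\le(\ell/|t|)\|\tau_tu-u\|$. A bounded number of the arcs $I+jt'$, $j=0,1,\dots$, cover $\Gamma$. The norm of $u$ on the $j$th arc is at most its norm on $I$ plus $j\|\tau_{t'}u-u\|$. Summing gives (\ref{eq:circle}).

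Let $\sigma,\sigma'$ be independent copies of the step $hG(z+n)$, and define
\[
W(z)=\E\big[(\sigma-\sigma')^2\,\mathbf{1}_{|\sigma-\sigma'|<\ell}\big].
\]
We claim that $cV\le W\le2h^2V$ on $(0,\max S-m_0]$ for some $c>0$. The upper bound is immediate. For small $z$ we have $\sigma<\ell$ almost surely, and $\sigma'=0$ with probability at least $1/2$, so $W\ge h^2V/2$. For every $z>0$, with positive probability both errors are distinct and close to zero, so $W(z)>0$. By Fatou's lemma $W$ is lower semicontinuous, hence bounded away from zero on compact subsets of $(0,\infty)$. This proves the claim.

Apply (\ref{eq:circle}) with $z=z_l$ and $t=\sigma-\sigma'$ on the event $0<|t|<\ell$. Use $\|\tau_tu-u\|\le\|\tau_\sigma u-u\|+\|\tau_{\sigma'}u-u\|$ and take expectations. We obtain, for every $\Gamma$,
\begin{equation}
V(z_l)\|u\|^2\le C\Big[\E\|\tau_\sigma u-u\|^2+\int_{\Gamma\cap\{z_r\ge\ell\}}u^2\Big].
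\label{eq:onecircle}
\end{equation}
Integration over $\v{x}_l$ gives
\[
\int V(z_l)u^2\le C\Big[\mathcal{E}_m(u)+\int_{z_r\ge\ell}u^2\Big].
\]
The mirror image of (\ref{eq:onecircle}), integrated only over the points $\v{x}_r$ with $z_r\ge\ell$, gives
\[
V(\ell)\int_{z_r\ge\ell}u^2\le C\Big[\mathcal{E}_m(u)+\int_{z_l,z_r\ge\ell}u^2\Big].
\]
These two inequalities bound $\int V(z_l)u^2$. The other term is symmetric.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:noise}.} We show that $\mathcal{N}$ is visited almost surely, first from almost every state and then from the given one.

\emph{Step 1: the effect of adaptation.} Let $w=e^{\Lambda m}$ with $\Lambda\ge1$. Fix the pose and the errors, and put
\[
\zeta=\min(S_l+n,S_r+n')-m,\qquad \phi(m)=m+hA(\zeta).
\]
The map $\phi$ is $C^1$, sends $[m_0,\max(S_l,S_r))$ into itself, and has $\phi'=1-hA'(\zeta)\ge1/2$. The inequality of the means gives
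\[
2u\,(u\circ\phi)\,w\le\big((u^2w)\circ\phi\big)\phi'+u^2w\,e^{-\Lambda hA(\zeta)}/\phi'.
\]
The first term on the right integrates in $m$ to at most $\int u^2w\,dm$. Since $1/\phi'\le1+2hA'(\zeta)$, we get
\begin{multline*}
2\int u\,(u-u\circ\phi)\,w\,dm\\
\ge\int u^2w\Big[1-e^{-\Lambda hA(\zeta)}-2hA'(\zeta)e^{-\Lambda hA(\zeta)}\Big]dm .
\end{multline*}
Let $c_0=\E[1-e^{-hA(\ell+\min(n,n'))}]\in(0,1)$ and $\kappa=c_0/(2C_0)$. Neither depends on $\Lambda$. We choose $\Lambda$ so large that
\[
2hA'(\zeta)e^{-\Lambda hA(\zeta)}\le\kappa G(\zeta)^2\quad\text{for all }\zeta\le\max S-m_0 .
\]
For small $\zeta$ this follows from $A'=o(G^2)$, and on the remaining compact range from the exponential factor. As $G(\zeta)\le G(z_l+n)$, averaging over the errors and integrating over poses yields
\begin{equation}
2\int_{\mathcal{Z}}u(u-P_au)w\ge\int_{\mathcal{Z}}u^2w\big[c_0\mathbf{1}_{z_l,z_r\ge\ell}-\kappa V(z_l)\big].
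\label{eq:adapt}
\end{equation}

\emph{Step 2: almost every state.} Let $u$ be the probability of never visiting $\mathcal{N}$, as a function of the initial state. It vanishes on $\mathcal{N}$, and $3u=(P_r+P_l+P_a)u$ elsewhere. Hence $u\,(3u-P_ru-P_lu-P_au)=0$ on $\mathcal{Z}$. Multiply by $2w$ and integrate. By (\ref{eq:energy}), (\ref{eq:adapt}) and Lemma~\ref{lem:hardy},
\[
0\ge\Big(\frac{c_0}{C_0}-\kappa\Big)\int_{\mathcal{Z}}\big(V(z_l)+V(z_r)\big)u^2w .
\]
So $u=0$ almost everywhere on $\mathcal{Z}$.

Similarly, let $u_0(\v{X})$ be the probability that the chain started at $(\v{X},m_0)$ never visits $\mathcal{N}$ and never changes its threshold. Outside $\mathcal{N}$ it satisfies
\[
3u_0=P_ru_0+P_lu_0+\big(1-\pi(z_l)\pi(z_r)\big)u_0 .
\]
Therefore $\mathcal{E}_{m_0}(u_0)+2\int\pi(z_l)\pi(z_r)u_0^2=0$. By Lemma~\ref{lem:hardy}, $u_0=0$ almost everywhere on $\mathcal{Z}_{m_0}$.

\emph{Step 3: both wheels keep moving.} Start from the given state, and let $\mathcal{B}$ be the event that $\mathcal{N}$ is never visited. Suppose that $\mathcal{B}$ occurs and the left wheel makes only finitely many non-zero steps. By the conditional Borel--Cantelli lemma, almost surely on this event $\sum_t\pi(z_r(t))<\infty$, and the threshold also changes only finitely often. So $\v{x}_l$ and $m$ are eventually constant.

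If then $z_l\le0$, nothing moves and $z_r$ is a positive constant, so the sum diverges. If $z_l>0$, the right sensor eventually follows a random walk on its circle. The step law has an absolutely continuous part, so its non-trivial Fourier coefficients have modulus less than one, and its convolution powers tend to the uniform law. The walk therefore visits every arc infinitely often. Since the state is outside $\mathcal{N}$, there is an arc with $z_r\ge\ell$, and again the sum diverges. By symmetry, both wheels make infinitely many non-zero steps, almost surely on $\mathcal{B}$.

\emph{Step 4: every state.} Fix a time $t$, the list of operations up to $t$, and which of them have a non-zero effect. Given the past, the non-zero part of the law of each step or increment has a density, because $G$ and $A$ are diffeomorphisms on $(0,\infty)$. The non-zero steps and increments thus have a joint density. The threshold at time $t$ is $m_0$ plus the sum of the increments. The pose is a real analytic function of the wheel steps alone.

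Suppose these include a right, a left and a right step, in this order, of sizes $\sigma_1,\sigma_2,\sigma_3$. With the other steps set to zero, the Jacobian of $(\v{x}_l,\theta)$ in these three variables has absolute value $|\sin(\sigma_2/\delta)|/\delta$. By analyticity the map to poses has rank three almost everywhere. So the pose at time $t$ has a density on this event. If the threshold has changed, the whole state has one.

Apply the Markov property at $t$, with $u=0$ a.e. for the paths whose threshold has changed, and with $u_0=0$ a.e. for those whose threshold never changes. By Step 3, these countably many cases exhaust $\mathcal{B}$ up to a null event. Hence $\mathbb{P}(\mathcal{B})=0$.

\emph{Step 5: conclusion.} Take $\varepsilon=1/j$ for $j=1,2,\dots$. Almost surely there are times $t_j$, and sensor positions $\v{p}_j$ at those times, with $R(\v{p}_j)-1/j<m(t_j)<S(\v{p}_j)$. If the $t_j$ are unbounded, compactness and the continuity of $R$ give a terminal limit point. Otherwise some visited state has $R(\v{p})\le m<S(\v{p})$. The other sensor can then never exceed the threshold, so $\v{p}$ and $m$ stay fixed and all later states are terminal. Lemma~\ref{lem:terminal} completes the proof. \hfill$\blacksquare$

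\section{Examples}
\label{sec:examples}

This section illustrates the results in cases that can be worked out by hand.

\subsection{Linear and square root responses}

Take the small vehicle (\ref{eq:point}) with the linear filter $A(z)=2\gamma z$, $\gamma>0$. Then $\dot z=\dot S-2\gamma z$, so $2\gamma z$ is the time derivative of the stimulus passed through a low-pass filter. The linear response $\alpha\dot S$ of \cite{pequeno} corresponds to $G(z)=2\alpha\gamma z$, for which $\mu=1/\alpha$. This is dry friction, and the vehicle can stall where $|\nabla S|<1/\alpha$. For $\delta=d$, that is the same inequality which guarantees that (\ref{eq:old}) can be solved for the velocities.

By Theorem~\ref{th:point}, a response $G(z)=z^p$ with $0<p<1$ removes the stalling. For $G(z)=\sqrt{2z}$, equation (\ref{eq:newton}) becomes exactly
\[
\ddot{\v{x}}+\gamma\dot{\v{x}}=\nabla S(\v{x}),
\]
which is Polyak's heavy ball \cite{polyak}. If the source is the only critical point and is non-degenerate, linearisation shows that almost every admissible trajectory converges exponentially. In (\ref{eq:old}), by contrast, the speed near the source is $O(|\v{x}|^2)$, so the distance cannot decay faster than $1/t$.

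\subsection{One vehicle for smooth and rough stimuli}

For $z>0$ take
\[
G(z)=z,\qquad A(z)=\frac{\gamma z^4}{1+z^3},\qquad 0<h\gamma\le\frac38 .
\]
Since $A'\le4\gamma/3$, this single choice satisfies the assumptions of Theorems~\ref{th:point}, \ref{th:finite} and \ref{th:noise}, with $\mu_0=0$.

Theorem~\ref{th:noise} is also informative when there are many peaks. Let $S(\v{x})=-\lambda|\v{x}|+N(\v{x})$, where $N$ is any continuous function with $\sup|N|<\lambda\delta/2$. Here we measure distances from the tip of the cone. If $|\v{p}|\ge\delta$, a step of length $\delta$ towards the tip shows that $R(\v{p})>S(\v{p})$. A terminal state therefore has $|\v{p}|<\delta$, and its threshold is at least $R(\v{p})>-3\lambda\delta/2$. The stimulus reaches this level only within $2\delta$ of the tip. So the noisy vehicle settles within $5\delta/2$ of the tip almost surely, however many local maxima $N$ creates.

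\section{Conclusions and Future Work}
\label{sec:conclusions}

Temporal information changes which source seeking problems a Braitenberg vehicle can solve. With the sensors on the wheel axis, every locally Lipschitz memoryless wiring fails on some concave, circularly symmetric stimulus, while one shared adaptive threshold succeeds on all of them from almost every admissible state. With sampled noisy readings, the same design settles near the source of every continuous single-peaked stimulus in our class, to an accuracy set by its body width.

The results have several limits. Theorem~\ref{th:nogo} does not cover discontinuous, sampled or noisy controllers, nor sensors mounted ahead of the axis. We do not know whether the straddling alternative of Theorem~\ref{th:finite} can be removed for the noise-free equations. Theorem~\ref{th:noise} gives no bound on the search time, which may be long when the noise is large, and it excludes noise that is unbounded above, such as Gaussian noise. Finally, a threshold that only rises is suited to a static stimulus. A slowly leaking threshold is the natural next model, both for moving sources and for unbounded noise.

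\end{document}
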